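# The Price of a Fixed Spanning Subgraph in Optimal Transmission Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shortest-path values for the big-$M$ parameters of the optimal transmission switching (OTS) problem can be computed offline if a connected spanning subgraph is declared non-switchable. This paper determines how much that declaration can cost when the subgraph is chosen optimally, but before the demand is known. The cost, called the price, is the factor by which the line ratings must grow in order to serve the injections that unrestricted switching serves in the DC model. For every connected graph without parallel lines, it is shown that the worst-case price over all line parameters lies between $\beta-5\beta^{4/5}$ and $\beta$, where $\beta$ is the size of the largest minimal cut. Two demand scenarios already force a worst-case price of at least $(\beta-1)/6$, and of exactly $\beta$ on series-parallel graphs and square grids. On square grids, the worst-case price remains linear in the number of buses $n_b$ even if the subgraph is picked from a prepared list of $2^{\Omega(n_b)}$ candidates after the demand is revealed. The sharp bounds use widely spread line parameters. On particular graphs, a linear price persists with uniform ratings, and a price of order $n_b^{2/3}$ persists with uniform angle limits.

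## I. Introduction

Opening a transmission line can relieve congestion elsewhere in a power network. The optimal transmission switching (OTS) problem exploits this effect by selecting the topology together with the dispatch [2]. The problem is NP-hard [3], [4]. It is usually solved as a mixed-integer program whose strength depends on its big-$M$ parameters.

Fattahi, Lavaei, and Atamtürk [1] prove that the best values of these parameters are hard to approximate. They also show that, if the fixed lines contain a connected spanning subgraph, valid values follow from shortest paths in that subgraph, computed before the demand is realized. Pineda *et al.* [5] tighten these values under the same assumption. When all lines are switchable, the available methods rely on longest paths or on auxiliary optimization problems [6], [7]. Aguilar-Moreno *et al.* [6] report that making all lines of a 118-bus system switchable saves about 10% of the cost, on average, compared with a predefined spanning tree.

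For a single known demand, some spanning tree can be fixed without any loss, because the OTS has a connected optimal solution [4]. One may therefore hope to extend the offline method of [1] to the all-line problem by choosing the fixed subgraph carefully, or by preparing several of them. To the best of our knowledge, the worst-case loss of this approach has not been analyzed.

In this work, the loss is determined on every graph without parallel lines, up to a lower-order term. It is governed by the size $\beta$ of the largest bond, that is, the largest cut with two connected sides. A spanning tree of maximum total rating loses at most a factor of $\beta$, even if no other line is ever closed. It is proven that, for suitable line parameters, every fixed connected spanning subgraph loses a factor of $(1-o(1))\beta$, although the remaining lines are switched optimally for each demand. Further lower bounds are given for two demand scenarios, for lists of subgraphs, and for restricted line parameters.

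The upper bound is a standard tree-routing argument (see, e.g., [8]), and the contribution of this paper is the lower bounds. Two of their ingredients have precedents. Demands that force certain lines to stay closed appear in the reductions of [3]. Cuts whose lines cannot share a flow appear in the examples of graphs without spectrally thin trees [9]. Here, such an obstruction must survive every switching action, be absent under unrestricted switching, and fit in an arbitrary graph. The largest bond itself is studied in [10].

## II. Problem Formulation

Let $G=(\mathcal B,\mathcal L)$ be a connected graph with $n_b\ge2$ buses, $n_l$ lines, and no loops or parallel lines. Each line $e$ has a susceptance $B_e>0$ and a rating $f_e^{\max}>0$. Its *weight* $w_e=f_e^{\max}/B_e$ is its angle limit, which is also its length in the shortest-path computation of [1].

An *injection* is a nonzero vector $b\in\mathbb R^{\mathcal B}$ whose entries sum to zero. We write $b(Z)=\sum_{i\in Z}b_i$. A *topology* is a set $H\subseteq\mathcal L$ that connects all buses. The DC equations

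$$
f_{ij}=B_{ij}(\theta_i-\theta_j)\quad \forall (i,j)\in H,\qquad
\sum_{j:(i,j)\in H}f_{ij}=b_i\quad \forall i\in\mathcal B \tag{1}
$$

determine the flows uniquely, where $f_{ji}=-f_{ij}$. Connectivity is no restriction, since islands can be joined by lines that carry no flow after their angles are shifted [4, Prop. 3.1].

For a spanning tree $T$, define the *loadings*

$$
\lambda(H,b)=\max_{e\in H}\frac{|f_e|}{f_e^{\max}},\qquad
\lambda^*(b)=\min_H\lambda(H,b),\qquad
\lambda_T(b)=\min_{H\supseteq T}\lambda(H,b).
$$

The largest feasible multiple of $b$ is $1/\lambda^*(b)$ when all lines are flexible, and $1/\lambda_T(b)$ when the lines of $T$ are fixed. Fixing more lines can only increase the loading, so lower bounds for spanning trees apply to all connected spanning subgraphs. No cardinality constraint is imposed on the switches.

**Definition 1.** The *price* of a list $\mathcal T$ of spanning trees on a finite set $\mathcal D$ of injections, called scenarios, is

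$$
\max_{b\in\mathcal D}\ \min_{T\in\mathcal T}\ \frac{\lambda_T(b)}{\lambda^*(b)} .
$$

Let $\rho_{D,N}(G)$ be the supremum, over all line parameters and all sets of at most $D$ scenarios, of the least price of a list of at most $N$ trees. The value $D=\infty$ allows any finite number of scenarios.

The trees may thus depend on the line parameters and on the entire set $\mathcal D$. The case $N=1$ is the offline setting of [1] with the best possible fixed subgraph. Note that $\rho_{1,1}(G)=1$.

**Remark 1.** Scenarios can be realized by changing the demand alone. Place a generator with a large fixed output $P$ at every bus, and let the demand at bus $i$ be $P-b_i\ge 0$. Scale each scenario so that $\lambda^*(b)=1$. A price of $\gamma$ then means that the all-line OTS is feasible in every scenario, whereas in some scenario the restricted OTS stays infeasible until the ratings are multiplied by $\gamma$.

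The proofs of the lower bounds are collected in the Appendix.

## III. OTS with One Fixed Spanning Subgraph

**Definition 2.** A *bond* is the set of lines between $X$ and $Y$, where $X$ and $Y$ partition $\mathcal B$ and both induce connected subgraphs. Let $\beta$ be the largest size of a bond, and let $\varphi$ be the largest number of lines in a forest contained in a bond.

Let $T$ be a spanning tree of maximum total rating, and let $e\in T$. Removing $e$ splits $T$ into two parts $X$ and $Y$. The lines between them form a bond, in which $e$ has the largest rating. In the topology $T$, line $e$ carries $|b(X)|$. An optimal topology sends the same amount across this bond, so

$$
|b(X)|\le\beta f_e^{\max}\lambda^*(b).
$$

Hence, for all injections simultaneously,

$$
\lambda_T(b)\le\lambda(T,b)\le\beta\,\lambda^*(b). \tag{2}
$$

This rule ignores the susceptances and the scenarios, and it never closes a flexible line. The first theorem shows that its guarantee is nevertheless asymptotically the best possible on every graph.

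**Theorem 1.** *For every connected graph $G$ without parallel lines,*

$$
\max\Big\{\frac{\beta-1}{2},\ \beta-5\beta^{4/5}\Big\}\ \le\ \rho_{\infty,1}(G)\ \le\ \beta .
$$

For instance, the worst-case price on a complete graph is $(1-o(1))\,n_b^2/4$. Parallel lines must be excluded, because a network with two buses has price one however many lines join them.

Theorem 1 uses up to $\beta$ scenarios. The next example shows that two scenarios can already conflict.

**Example 1.** Consider a triangle, for which $\beta=2$. Lines $(1,2)$, $(1,3)$, and $(2,3)$ have susceptances $1$, $1$, and $1/98$, and ratings $200$, $1$, and $1$.

- The injection $(200,-200,0)$ has loading one when $(2,3)$ is open. Its loading is at least $2$ whenever $(1,3)$ and $(2,3)$ are both closed.
- The injection $(1,1,-2)$ has loading one when $(1,2)$ is open. Its loading is at least $1.97$ whenever $(1,2)$ is closed.

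Every spanning tree therefore has price at least $1.97$.

**Theorem 2.** *For every connected graph $G$ without parallel lines,*

$$
\rho_{2,1}(G)\ \ge\ \max\Big\{\varphi,\ \frac{\beta-1}{6}\Big\}.
$$

*In particular, if some largest bond is a forest, then $\rho_{2,1}(G)=\rho_{\infty,1}(G)=\beta$.*

**Corollary 1.** *Let $G$ be connected and without parallel lines.*

- *If $G$ is series-parallel, i.e., it has no $K_4$ minor, then $\rho_{2,1}(G)=\beta$.*
- *If $G$ is the $p\times p$ grid with $p\ge3$, then $\rho_{2,1}(G)=\beta=(p-1)^2+1$.*
- *If $G$ is planar, then $\rho_{2,1}(G)\ge\varphi\ge\beta/2$.*

On a square grid, the worst-case price thus jumps from $1$ to $(1-o(1))\,n_b$ when a second scenario is added, and further scenarios do not increase it.

**Remark 2.** The experiments in [1] and [5] draw the fixed subgraph at random. Randomization does not avoid Theorem 2. Every tree suffers the stated loss in one of the two scenarios. Under any distribution, one of the scenarios therefore causes that loss with probability at least $1/2$.

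## IV. Lists of Subgraphs and Restricted Line Parameters

Since the shortest-path preprocessing is cheap, it could be run for many spanning trees, with the best one selected once the demand is known. The list of all spanning trees has fewer than $2^{n_l}$ members and has price one. Much shorter lists help little.

**Theorem 3.** *For every connected graph $G$ without parallel lines and every $N\ge1$,*

$$
\rho_{\infty,N}(G)\ \ge\ \frac{\varphi}{4\log_2(4N)} .
$$

On a planar graph, a list of polynomial length can therefore improve the guarantee (2) by at most a logarithmic factor. On many graphs, even an exponentially long list gains only a constant factor. The basic example has a uniform line rating, as in the 118-bus experiments of [1].

**Theorem 4.** *For every $k\ge2$, the complete bipartite graph $K_{2,k}$ with all ratings equal to one admits susceptances for which the following statements hold:*

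1. *There are two scenarios on which every spanning tree has price at least $k/8$.*
2. *There is a set of scenarios on which every list of fewer than $e^{k/8}$ spanning trees has price at least $k/16$.*

*Moreover, with unrestricted ratings, $\rho_{\infty,N}(G)\ge k/16$ whenever $G$ has a $K_{2,k}$ minor and $N<e^{k/8}$. For the $p\times p$ grid, one may take $k=(p-2)\lfloor (p-1)/2\rfloor$.*

The constructions above use lines with very different weights. The last theorem shows that the price can be polynomial when all weights are equal, so that the shortest paths of [1] simply count hops.

**Theorem 5.** *For every integer $k\ge2$ and every $\varepsilon>0$, there is a network with $4k^3+2$ buses and $4k^3+k^2$ lines, all of weight one, together with $k^2$ scenarios on which every spanning tree has price at least $(k-1)^2-\varepsilon$.*

This bound is of order $n_b^{2/3}$. The ratings in its construction are not uniform, and the exponent is not claimed to be optimal.

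## V. Conclusion

A fixed connected spanning subgraph makes big-$M$ parameters for the OTS easy to compute offline. This paper has quantified the transfer capability that may be lost in exchange. For every graph without parallel lines, the worst-case loss over all line parameters equals the size of the largest bond, up to a lower-order term. Two scenarios force a constant fraction of this loss, and on square grids an exponentially long list of subgraphs is needed to make it sublinear. Consequently, no rule for choosing the fixed subgraph can turn the offline method of [1] into a constant-factor approximation of all-line switching.

These are worst-case statements, and they do not predict the loss on a particular test system. Two questions are not settled here: the exact price when every largest bond contains a cycle, and the exact growth rate under equal weights.

## Appendix

There are finitely many topologies, trees, and scenarios in each construction. Limits of the loadings may therefore be passed through the minima and maxima of Definition 1. Whenever the parameters $R$, $M$, $\kappa$, and $S$ are said to be large, they are chosen in this order, each depending on the previous ones.

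### A. Stiff Lines and Minors

Let $\mathcal K$ be a forest in $G$, whose lines are called *stiff*, and let $L_{\mathcal K}$ be its unweighted Laplacian. Give every stiff line the susceptance $S$ and the rating $\kappa S$. Fix the parameters of the other lines, a vector $\pi\in\mathbb R^{\mathcal B}$, and an injection $b^0$. Set

$$
b=S\,L_{\mathcal K}\pi+b^0. \tag{3}
$$

**Lemma 1.** *Let $H$ be a topology, and let $S\to\infty$.*

*(a) If $H$ omits a stiff line $(i,j)$ with $\pi_i\ne\pi_j$, then $\lambda(H,b)\to\infty$.*

*(b) Otherwise, up to a common shift, the angles converge to $\pi+\xi$, where $\xi$ is constant on each component $Z$ of $(\mathcal B,H\cap\mathcal K)$. The constants are determined by the condition that each $Z$ exports $b^0(Z)$. The loading of a closed stiff line $(i,j)$ tends to $|\pi_i-\pi_j|/\kappa$.*

*Proof.* (a) Let $Z$ be the component of $i$ after $(i,j)$ is removed from $\mathcal K$. Then $b(Z)=S(\pi_i-\pi_j)+b^0(Z)$ is unbounded. Every closed line leaving $Z$ is non-stiff, and so has a fixed rating.

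(b) The omitted stiff lines contribute nothing to $L_{\mathcal K}\pi$. Hence $\theta-\pi$ solves (1) with the right-hand side $b^0-L'\pi$, where $L'$ is the weighted Laplacian of $H\setminus\mathcal K$. This vector does not depend on $S$.

A DC flow runs from higher to lower angles, so it is acyclic and no line carries more than the total positive injection. It follows that $\theta-\pi$ is bounded once one of its entries is set to zero, and that its differences across closed stiff lines are $O(1/S)$. Every limit point is constant on the components and satisfies the export conditions. These conditions form a Laplacian system on a connected contracted graph, so the limit is unique. Finally, a closed stiff line carries $S(\pi_i-\pi_j)+O(1)$. ∎

**Lemma 2.** *If $G'$ is a connected minor of $G$ with at least two buses and no loops or parallel lines, then $\rho_{D,N}(G)\ge\rho_{D,N}(G')$.*

*Proof.* Since $G$ is connected, the branch sets of the minor can be extended to cover all buses. Keep a spanning tree of each branch set and one line for each line of $G'$. Then $G'$ is obtained by deleting the other lines one at a time, which preserves connectivity, and contracting the forest $\mathcal K$ of the retained trees. We treat the two operations separately.

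*Deletion.* Take parameters and scenarios on $G-e$, and set $B_e=1$. For each topology $H\ni e$, the flow on $e$ is a nonzero linear function of the injection. Perturb the scenarios so that none of these finitely many functions vanishes on them. By continuity, this changes the prices on $G-e$ arbitrarily little.

Now let $f_e^{\max}\to0$. Every topology containing $e$ has a loading that tends to infinity. Thus trees containing $e$ are of no use in a list, while $\lambda^*$ and the values $\lambda_T$ of all other trees are those of $G-e$.

*Contraction.* Take parameters on $G'$ and make $\mathcal K$ stiff with $\kappa=1$. For a scenario $b'$ on $G'$, obtain $b^0$ by placing each entry of $b'$ at one bus of its branch set. Use (3) with $\pi=\varepsilon\pi^0$, where $\pi^0$ has distinct entries.

Let $S\to\infty$, and then $\varepsilon\to0$. By Lemma 1, $\lambda(H,b)$ tends to $\lambda(H/\mathcal K,b')$ if $H\supseteq\mathcal K$, and to infinity otherwise. Hence $\lambda^*(b)$ tends to $\lambda^*(b')$. The limit of $\lambda_T(b)$ is at least $\lambda_{T'}(b')$, where $T'$ is a spanning tree of $(T\cup\mathcal K)/\mathcal K$ chosen independently of the scenario. ∎

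### B. Reduction to a Single Bond

Fix a bond with sides $X$ and $Y$, and a nonempty subset $A$ of its lines, directed from $X$ to $Y$. Let $\mathcal K$ consist of a spanning tree of each side. By Lemma 2, it suffices to prove lower bounds on the graph with lines $\mathcal K\cup A$.

Make $\mathcal K$ stiff. Give each $g\in A$ the rating one and the susceptance $1/w_g$. Describe a scenario by $\pi$ and the export $q=b^0(X)>0$, and put $\Delta_g=\pi_x-\pi_y$ for $g=(x,y)$. By Lemma 1(b), for a nonempty set $C\subseteq A$, the limiting flows of the topology $\mathcal K\cup C$ are

$$
f_g=\frac{\Delta_g+s}{w_g}\quad(g\in C),\qquad\text{where $s$ is determined by }\sum_{g\in C}f_g=q. \tag{4}
$$

Let $\mu(C)=\max_{g\in C}|f_g|$. It follows from (4) that

$$
\mu(\{g\})=q,\qquad\text{and}\qquad\mu(C)\ge\frac{|\Delta_g-\Delta_h|}{w_g+w_h}\quad\text{for all } g,h\in C. \tag{5}
$$

**Lemma 3.** *Suppose that there are weights on $A$ and $D$ pairs $(\pi,q)$ such that:*

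- *for every pair, some set $C$ has $\mu(C)\le1$;*
- *for every $e\in A$, some pair has $\mu(C)\ge\gamma$ for all $C\ni e$.*

*Then $\rho_{D,1}(G)\ge\gamma$. On the graph $\mathcal K\cup A$, this bound is approached with any weight $\kappa>0$ that is at least the largest difference of any of the vectors $\pi$ across a stiff line.*

*Proof.* Perturb each $\pi$ so that its entries are distinct. This changes all values of $\mu$ arbitrarily little. Let $S\to\infty$. By Lemma 1, topologies that omit a stiff line have unbounded loading, and the stiff lines have loading at most $1+o(1)$ in the other topologies. Thus $\lambda^*\le1+o(1)$ in every scenario. Every spanning tree $T$ contains some $e\in A$, so $\lambda_T\ge\gamma-o(1)$ in the corresponding scenario. ∎

Below, the *degree* $d(z)$ of a bus $z$ is the number of lines of the bond that meet it.

### C. Proof of Theorem 1

The upper bound is (2). For the lower bounds, fix a largest bond and assume that $\beta\ge2$.

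*The bound $(\beta-1)/2$.* Let $A$ be the whole bond, with all weights equal to one. For $e=(x,y)\in A$, set $\pi_x=M$, $\pi_y=-M$, and $\pi=0$ elsewhere. Then $\Delta_e=2M$, and every other line has $\Delta_g\in\{0,M\}$.

Let $q\ge(\beta-1)/2$ be the size of the larger of these two classes. Closing that class gives $\mu=1$. If $M\ge2q$, then (5) gives $\mu(C)\ge q$ for all $C\ni e$. Lemma 3 completes the argument.

*The bound $\beta-5\beta^{4/5}$.* Put $t=\beta^{4/5}$, and assume that $\beta>5t$. Number the buses $1,\dots,n_b$ in nondecreasing order of degree. For a line $g$ of the bond, denote its ends by $u(g)<v(g)$. Let $A$ consist of the lines with

$$
d(v(g))\le t\qquad\text{or}\qquad d(u(g))\le\sqrt t .
$$

The degrees on each side sum to $\beta$, and there are no parallel lines. Hence the number of excluded lines is at most $2(\beta/t)(\beta/\sqrt t)=2t$. Assign the weights

$$
w_g=R^{u(g)}+R^{v(g)},
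$$

where $R$ is large.

Fix $e\in A$ with ends $u<v$. Define $\sigma:\mathcal B\to\{0,1,2\}$ by $\sigma(u)=1$ and the following rule, with $\sigma=0$ at all remaining buses.

- *Case 1: $d(v)\le t$.* Set $\sigma(v)=2$.
- *Case 2: $d(v)>t$, and hence $d(u)\le\sqrt t$.* Set $\sigma(z)=2$ for every bus $z<u$ that is joined to $u$ by a line of the bond.

The buses with $\sigma\ne0$ have total degree at most $2t$ in Case 1, and at most $d(u)+d(u)^2\le2t$ in Case 2.

Set $\pi_z=R^z+M\sigma(z)$ on $X$ and $\pi_z=-R^z-M\sigma(z)$ on $Y$. Writing $\sigma(g)$ for the sum of $\sigma$ over the ends of $g$, we obtain

$$
\Delta_g=w_g+M\sigma(g).
$$

Let $C_0=\{g\in A:\sigma(g)=0\}$ and $q=|C_0|$, so that $q\ge\beta-4t$. For $C=C_0$, equation (4) holds with $s=0$ and all flows equal to one. Thus $\mu(C_0)=1$.

Now let $C\ni e$. If $\sigma$ is not constant on $C$, then (5) gives $\mu(C)\ge\beta$ for large $M$. Suppose therefore that $\sigma(g)=\sigma(e)$ for all $g\in C$.

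In Case 1, $e$ is the only line with $\sigma(e)=3$. Hence $C=\{e\}$ and $\mu(C)=q$.

In Case 2, we have $\sigma(e)=1$, so every line of $C$ joins $u$ to a bus with a larger number. Thus $|C|\le\sqrt t$, and the upper ends of these lines are distinct. As $R\to\infty$, the ratio of the smallest weight in $C$ to any other weight in $C$ tends to zero. By (4),

$$
f_g=1+\frac{M+s}{w_g},\qquad (M+s)\sum_{g\in C}\frac1{w_g}=q-|C| .
$$

The flow on the line of smallest weight therefore tends to $1+q-|C|\ge\beta-5t$. Lemma 3 gives the result. ∎

### D. Proofs of Theorem 2 and Corollary 1

Number the buses $1,\dots,n_b$ arbitrarily.

*The bound $\varphi$.* Let $A$ be a forest of $\varphi$ lines in a bond. Use the construction of Appendix B with the weights $R,R^2,\dots,R^\varphi$ and a large $\kappa$.

The first scenario has $\pi_z=M2^z$ and $q=1$. Closing $\mathcal K$ and one line of $A$ gives limiting loading one. The values $\Delta_g$ are distinct multiples of $M$. By Lemma 1(a) and (5), every spanning tree with two or more lines of $A$ has $\lambda_T\ge\varphi$ for large $M$ and $S$.

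In the second scenario, $\pi=0$, and $b^0$ is the injection produced by a unit flow on every line of $A$. Thus $q=\varphi$. Since $A$ is a forest, it extends to a spanning tree. That tree carries exactly this flow, so $\lambda^*\le1$.

A spanning tree with only one line of $A$ contains all of $\mathcal K$. Every topology containing it has the form $\mathcal K\cup C$. By (4), the export $\varphi$ is then divided among the lines of $C$ in proportion to $1/w_g$, so $\mu(C)\to\varphi$ as $R\to\infty$. Every spanning tree is therefore subject to the claimed loss in one of the two scenarios.

*The bound $(\beta-1)/6$.* Take a largest bond, assume that $\beta\ge2$, and let $d$ be its maximum degree. Two disjoint sets $A_1,A_2$ of its lines can be formed in either of the following ways.

First, the lines at a bus of degree $d$ can be divided into two sets of size at least $(d-1)/2$.

Second, $X$ can be divided greedily into two parts whose total degrees differ by at most $d$, and likewise $Y$. This arranges the bond in a $2\times2$ table whose row and column sums are at least $(\beta-d)/2$. One of the two diagonals has both entries at least $(\beta-d)/4$, since otherwise two smaller entries would share a row or a column. The two sets of lines on that diagonal have no bus in common.

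Using the better choice and discarding surplus lines, we obtain

$$
|A_1|=|A_2|=q\ \ge\ \frac13\cdot\frac{d-1}2+\frac23\cdot\frac{\beta-d}4=\frac{\beta-1}6 .
$$

Let $A=A_1\cup A_2$, with unit weights. In scenario $i\in\{1,2\}$, the export is $q$, the vector $\pi$ vanishes at the ends of the lines of $A_i$, and $\pi_z=M2^z$ elsewhere. Then $\Delta=0$ on $A_i$, so $\mu(A_i)=1$. Under either choice of the sets, the values of $\Delta$ on $A_{3-i}$ are distinct nonzero multiples of $M$. If $M\ge 2q$, then (5) gives $\mu(C)\ge q$ for every $C$ that meets $A_{3-i}$. Lemma 3 applies.

The last statement of Theorem 2 follows from (2). ∎

*Proof of Corollary 1.* Suppose that a bond contains a cycle. The cycle alternates between $X$ and $Y$ and has length at least four. There is a path inside $X$ that joins two buses of the cycle and otherwise avoids it. Its ends divide the cycle into two arcs, each containing a bus of $Y$. A shortest path inside $Y$ between these arcs completes a subdivision of $K_4$. Hence every bond of a series-parallel graph is a forest.

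In any graph, the two sides of a bond contain at least $n_b-2$ lines in total, so $\beta\le n_l-n_b+2$. For the grid, this bound equals $(p-1)^2+1$. Let $X$ consist of the first column and the odd rows without their last bus, and let $Y$ be the rest. Both sets induce trees, so their bond attains the bound. This bond consists of the vertical paths in columns $2,\dots,p-1$ together with pendant lines, and is therefore a forest.

Finally, a connected planar bipartite graph on $a$ vertices has at most $2(a-1)$ edges. Applying this to the components of a largest bond gives $\varphi\ge\beta/2$ for planar $G$. ∎

### E. Proof of Theorem 3

A forest of $\varphi$ lines in a bond meets $k\ge\varphi/2$ buses on one of the sides, say $X$. Contract $Y$ to a bus $v$, and contract a spanning tree of $X$ onto these $k$ buses. By Lemma 2, we may assume that $G$ consists of a tree $\mathcal K$ on the buses $1,\dots,k$ and the *spokes* $(z,v)$ for $z=1,\dots,k$. Make $\mathcal K$ stiff with a large $\kappa$. Give spoke $z$ the rating one and the weight $R^z$.

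For each $U\subseteq\mathcal K$, define a scenario by (3) as follows. Let $\pi_v=0$. Across the $i$-th line of $\mathcal K$, the vector $\pi$ changes by $M2^i$ if that line belongs to $U$, and by zero otherwise. The vector $b^0$ injects one unit at one bus of each of the $k-|U|$ components of $(\{1,\dots,k\},U)$, and withdraws the total at $v$. Closing $U$ and the spokes of the injecting buses shows that $\lambda^*\le1$ in the limit.

Consider a list of at most $N$ trees. A tree $T$ with $j$ spokes omits exactly $j-1$ lines of $\mathcal K$. Moreover, $T-v$ has $j$ components, each attached to $v$ by one spoke.

Choose $U$ uniformly at random. With probability at least $1/2$, we have $|U|\le(k-1)/2$. If $j>\log_2(4N)$, then $\Pr[U\subseteq T]=2^{1-j}<1/(2N)$. Hence there is a set $U$ with $k-|U|\ge k/2$ such that every listed tree containing $U$ has at most $\log_2(4N)$ spokes. Use the scenario of this set.

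Let $T$ be a listed tree, and let $H\supseteq T$. By Lemma 1(a), we may assume that $H\supseteq U$. By Lemma 1(b), the closed spokes at each component $Z$ of $H-v$ carry the limiting flows $(\pi_z+s_Z)/R^z$, for some constant $s_Z$. If two of these spokes have different values of $\pi_z$, then the values differ by at least $M$. As in (5), the loading is then arbitrarily large.

This always happens if $T$ omits a line of $U$. That line joins two components of $T-v$, and it lies on the path in $\mathcal K$ between their spokes. The change of $\pi$ along this path is $M$ times a nonempty signed sum of distinct powers of two, which is nonzero.

It remains to consider $T\supseteq U$, with $\pi$ constant on the closed spokes of each component. Then $H-v$ has at most $\log_2(4N)$ components, and one of them exports at least $k/(2\log_2(4N))$. Its spokes share this export in proportion to $R^{-z}$, so one spoke carries all of it as $R\to\infty$. Since $k\ge\varphi/2$, the theorem follows. ∎

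### F. Proof of Theorem 4

Denote the two hubs by $v$ and $h$, and the other buses by $z_1,\dots,z_k$. Both lines at $z_j$ have susceptance $2^j$ and rating one.

For $\sigma\in\{-1,1\}^k$, let $k_+$ and $k_-$ count its positive and negative entries. Define a scenario by

$$
b_{z_j}=-\sigma_j,\qquad b_v=k_+,\qquad b_h=-k_- .
$$

Call $(v,z_j)$ the *right* line at $z_j$ if $\sigma_j=1$, and call $(z_j,h)$ the right line otherwise. The other line at $z_j$ is *wrong*. The right lines form two balanced islands with unit flows, so $\lambda^*(b)\le1$.

Suppose that $T$ contains $W$ wrong lines. Let $H\supseteq T$ have loading $\gamma$, and put $y_j=f_{vz_j}+f_{z_jh}$, where open lines carry zero. The balance equations at $v$ and $h$ give $\sum_jy_j=k$. There are three possibilities at $z_j$:

- only the right line is closed, and $y_j=1$;
- only the wrong line is closed, and $y_j=-1$;
- both lines are closed, and $y_j=2^j(\theta_v-\theta_h)$.

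The first possibility occurs at most $k-W$ times. The terms of the third kind are proportional to distinct powers of two, so their sum is at most twice their largest absolute value, which is at most $2\gamma$. Therefore $k\le k-W+4\gamma$, and

$$
\lambda_T(b)\ge W/4. \tag{6}
$$

Every spanning tree contains a line at each $z_j$. Thus $W\ge k/2$ for one of the two constant vectors $\sigma$, which proves the first statement.

For a uniformly random $\sigma$, the number $W$ dominates a binomial variable with parameters $k$ and $1/2$. Hoeffding's inequality gives $\Pr[W<k/4]\le e^{-k/8}$. For any list of fewer than $e^{k/8}$ trees, some $\sigma$ therefore has $W\ge k/4$ for all of them. By (6), this proves the second statement. The statement on minors follows from Lemma 2.

In the grid, contract the first column together with the rows congruent to $1$ modulo $4$, excluding their last bus. Likewise, contract the last column together with the rows congruent to $3$ modulo $4$, excluding their first bus. Every interior bus in an even row is adjacent to both contracted sets, and there are $(p-2)\lfloor(p-1)/2\rfloor$ such buses. ∎

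### G. Proof of Theorem 5

Let each of $X$ and $Y$ be a tree formed by $k$ paths of $2k^2$ lines that leave a common center. These lines form $\mathcal K$ and have the weight $\kappa=1$. Let $A$ join each of the $k$ leaves of $X$ to each of the $k$ leaves of $Y$, with unit weights.

For $e=(x,y)\in A$, let $\pi$ increase by one per line along the path from the center of $X$ to $x$. Let it decrease by one per line along the path from the center of $Y$ to $y$, and let it vanish at the centers and on the other paths. Set $q=(k-1)^2$.

The $q$ lines of $A$ that avoid both $x$ and $y$ have $\Delta_g=0$, and closing them gives $\mu=1$. Moreover, $\Delta_e-\Delta_g\ge2k^2$ for all $g\ne e$. By (5), every $C\ni e$ has $\mu(C)\ge\min\{q,k^2\}=q$. Since $\pi$ changes by at most one across a stiff line, Lemma 3 applies with $\kappa=1$. ∎
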